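# A Sublinear Approximation for k-Anonymization under the Non-Uniform Entropy Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The non-uniform entropy measure charges more for generalizing a rare value than for generalizing a common one. Gionis and Tassa, who introduced it, asked for an approximation algorithm for $k$-anonymization under this measure. We give a deterministic $O(\sqrt{k\ln k})$-approximation. For a table of $n$ records it runs in time $n^{O(\sqrt{k\ln k})}$, up to a factor polynomial in the input size. If the output may have clusters of size $(1-\varepsilon)k$, then in time $n^{O(k)}$ its loss can be brought within a factor $O(\ln k+1/\varepsilon)$ of the optimal $k$-anonymization. We also give an $O(k)$-approximation that is polynomial in both $n$ and $k$. These results hold for generalization by hierarchical trees, for generalization by intervals, and for unrestricted generalization. Finally, we consider the joint entropy of the table for a reader who knows its records but not their order. For intervals, unrestricted generalization and trees of bounded degree, we minimize it in polynomial time to within a constant number of bits per record.

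## 1 Introduction

Suppose that a registry of patients is to be released for research, and that one of its columns is the country of birth. Nearly all of the patients were born locally. Concealing this entry for one of them costs the researcher very little, since it could have been guessed. Concealing it for a patient who was born abroad may remove the very fact that the study is about. A good measure of loss of information should tell these two cases apart.

Such a measure makes the task of the data owner harder. A group of similar patients may be able to accept an unusual newcomer at almost no cost to its members. But the newcomer has to leave another group, which may then be too small to be released, and must recruit in turn. Decisions that could be made locally under a uniform measure now depend on each other across the whole table.

### 1.1 Earlier work

A table is $k$-anonymous [Sam01, Swe02] if each of its public records occurs at least $k$ times. Meyerson and Williams [MW04] began the study of approximation algorithms for achieving this with few suppressions. Aggarwal et al. [AFK+05] obtained the ratio $O(k)$ in fully polynomial time, that is, in time polynomial in both the size of the table and $k$. The ratio $O(\ln k)$ was reached by Park and Shim [PS07] for suppression, and by Gionis and Tassa [GT09] for hierarchical generalization, in time $O(n^{2k})$. Kenig and Tassa [KT12] gave a more practical algorithm with the same guarantee.

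These analyses charge all the records of a cluster equally. The *non-uniform entropy measure* of [GT09] does not. It has been used in the de-identification of health data [EDI+09], and heuristics are available for it [GT10]. Gionis and Tassa proved that minimizing it is NP-hard. One of their two concluding open problems was to find an approximation algorithm for it, whether or not fully polynomial. They also identified the obstacle: the measure is not sub-additive, so their conversion of a cheap cover into a cheap clustering breaks down. We know of no published approximation guarantee for this measure.

### 1.2 Our contribution

We solve that problem. Our results require only that the permitted subsets of each attribute be *admissible* (Definition 2.1). This covers suppression and hierarchical trees. It also covers intervals and unrestricted generalization, which the algorithms of [GT09] do not handle under any measure.

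Let $OPT$ be the least non-uniform entropy of a $k$-anonymization. We give deterministic algorithms with the following guarantees. The running times omit a factor polynomial in the input size.

| Anonymity of the output | Loss divided by $OPT$ | Time |
|---|---|---|
| $k$ | $O(\sqrt{k\ln k})$ | $n^{O(\sqrt{k\ln k})}$ |
| $\lceil(1-\varepsilon)k\rceil$ | $O(\ln k+1/\varepsilon)$ | $n^{O(k)}$ |
| $k$ | $O(k)$ | fully polynomial |

In particular, the logarithmic ratio of the uniform measures is recovered at anonymity level $k-k/\ln k$. For trees or intervals on a fixed number of attributes, all three algorithms are fully polynomial.

The cheapest cover can be $\Omega(k)$ times cheaper than $OPT$ (Example 3.1), so a sublinear ratio cannot be proved by comparison with covers. Instead, we gather the records around well separated centers and ask how many additional records each center needs in order to imitate an optimal cluster. If it needs at most $t$, it can pay for each of them separately, at an overhead of $O(t)$. If it needs more, it can be merged with its neighbors, at an overhead of $O(k/t)$. We do not know which case applies to which center, but a greedy procedure makes the choice nearly as well.

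Several ingredients come from facility location. Gathering the points first, and then pricing the closure of a center by the distance to its nearest neighbor, follows Svitkina [Svi10]. The selection of centers follows Mettu and Plaxton [MP03], and the greedy procedure is the scaled greedy augmentation of Charikar and Guha [CG05]. The additional difficulty here is that admitting a record changes the cost of every other record in the cluster, by an amount that depends on the whole set of admitted records.

Gionis and Tassa also observed that a reader who knows the unordered table can compare its orderings with the release, and they doubted that the resulting a-posteriori entropy could be computed efficiently. We show that its joint version can be nearly minimized without being computed. For intervals, unrestricted generalization and binary trees, a fully polynomial algorithm comes within $3.03$ bits per record of the optimum.

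### 1.3 Organization of the paper

Section 2 fixes the notation. Section 3 develops the properties of the measure that replace sub-additivity. Section 4 presents the algorithms and proves the main result, Theorem 4.9. Section 5 treats the a-posteriori measure, and Section 6 concludes. Three proofs are deferred to the appendix.

## 2 Preliminaries

The database is a multiset $D=\{R_1,\dots,R_n\}$ of records in $A_1\times\dots\times A_r$, and $2\le k\le n$. We often write $i$ for the record $R_i$. Each attribute $A_j$ has a collection $\overline A_j$ of permitted subsets.

**Definition 2.1** *A collection $\overline A$ of subsets of a finite set $A$ is admissible if it contains $A$ and all singletons, and it contains $B\cap B'$ and $B\cup B'$ whenever $B,B'\in\overline A$ intersect.*

The nodes of a hierarchical tree, the intervals of an ordered set, and the family of all subsets are admissible collections. We assume throughout that every $\overline A_j$ is admissible.

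A *generalized record* is an element of $\overline A_1\times\dots\times\overline A_r$. We write $C\sqsubseteq C'$ if $C(j)\subseteq C'(j)$ for all $j$, and we identify values with singletons. By admissibility, every nonempty set $S$ of records has a least upper bound $\overline S$, its *closure*. Any two closures $C,C'$ have a least upper bound $C\vee C'$, which is again a closure.

A *$k$-anonymization* $g(D)$ replaces each $R_i$ by some $\overline R_i\sqsupseteq R_i$, so that each of the resulting generalized records occurs at least $k$ times. Let $X_j$ be the $j$-th entry of a uniformly random record of $D$, and put

$$\varphi(C)=\sum_{j=1}^r\log\Pr\big(X_j\in C(j)\big),$$

where $\log=\log_2$. The function $\varphi$ is monotone with respect to $\sqsubseteq$.

**Definition 2.2** ([GT09]) *The non-uniform entropy measure of $g(D)$ is*

$$\Pi_{ne}(D,g(D))=\sum_{i=1}^n\sum_{j=1}^r-\log\Pr\big(R_i(j)\mid\overline R_i(j)\big)=\sum_{i=1}^n\big(\varphi(\overline R_i)-\varphi(R_i)\big).$$

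The *loss* of a set $S$ of records is $L(S)=\sum_{i\in S}(\varphi(\overline S)-\varphi(R_i))$. By monotonicity, $OPT$ is the least total loss of a partition of $D$ into clusters of size at least $k$. Splitting a cluster does not increase the loss. We may therefore fix an optimal partition $\mathcal S$ whose clusters have sizes in $[k,2k-1]$.

If $OPT=0$ then $D$ is already $k$-anonymous, so we assume that $OPT>0$. We also assume that closures can be computed in polynomial time, as they can for the three types above, and we count arithmetic operations on real numbers at unit cost. All constants in $O(\cdot)$ are absolute.

## 3 Properties of the non-uniform entropy measure

### 3.1 Covers and clusterings

**Example 3.1**
Consider generalization by suppression in a table with $k-1$ records $(0,x)$, $k$ records $(1,x)$, and $n-2k+1$ records $(0,y)$. Fix $k$ and let $n$ grow. Suppressing an entry $1$ or $x$ costs $(1-o(1))\log n$, while suppressing an entry $0$ or $y$ costs $o(1)$.

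Let $S$ consist of all the records $(0,x)$ and one record $(1,x)$. Together with the set of all records $(1,x)$ and the set of all records $(0,y)$, it forms a cover by sets of size at least $k$, with total loss $(1+o(1))\log n$.

In a clustering, every record $(0,x)$ must share its cluster with a record of another type. If one of them is clustered with a record $(1,x)$, then no cluster consists of records $(1,x)$ alone, and all $k$ entries $1$ are suppressed. Otherwise, all $k-1$ records $(0,x)$ lose their entry $x$. Hence $OPT\ge(1-o(1))(k-1)\log n$. □

### 3.2 A distance between generalized records

Our analysis uses only the monotonicity of $\varphi$ and the following inequality.

**Lemma 3.2** *If $E,C,C'$ are closures with $E\sqsubseteq C$ and $E\sqsubseteq C'$, then*

$$\varphi(C\vee C')+\varphi(E)\le\varphi(C)+\varphi(C').$$

**Proof.** Fix an attribute $j$, and let $e,p,p'$ be the probabilities of $E(j),C(j),C'(j)$. Then $0<e\le p,p'$. Since $C(j)$ and $C'(j)$ intersect, the $j$-th entry of $C\vee C'$ is their union. Its probability is at most $p+p'-e$. This is at most $pp'/e$, because $(p-e)(p'-e)\ge0$. Take logarithms and sum over $j$. □

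For closures $C$ and $X$, define

$$a(C,X)=\varphi(C\vee X)-\varphi(C),\qquad \rho(C,X)=a(C,X)+a(X,C).$$

Thus $a(C,X)$ is what each member of a cluster with closure $C$ loses when the cluster is widened to include $X$. It is nonnegative, and it is monotone in $X$.

**Lemma 3.3** *For all closures $C,X,Y$,*

$$a(C,X\vee Y)\le a(C,X)+a(C,Y),\qquad a(C,Y)\le a(C,X)+a(X,Y).$$

**Proof.** For the first inequality, apply Lemma 3.2 to $C\vee X$ and $C\vee Y$, with $E=C$. For the second, apply it to $C\vee X$ and $X\vee Y$, with $E=X$, and use $\varphi(C\vee Y)\le\varphi(C\vee X\vee Y)$. □

It follows that $\rho$ is symmetric and satisfies the triangle inequality. All distances below refer to $\rho$. Note that

$$L(S)=\sum_{i\in S}a(i,\overline S)=\sum_{i\in S}\rho(i,\overline S).$$

### 3.3 Stars

**Definition 3.4** *A star is a pair $(z,P)$, where $P$ is a nonempty set of records and the center $z$ is a record, not necessarily in $P$. Its size is $|P|$ and its cost is*

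$$\sigma(z,P)=\sum_{i\in P}\rho(i,z)+k\cdot a(z,\overline P).$$

**Lemma 3.5** *The cost of stars has the following properties.*

1. *It is monotone in $P$, and $\sigma(z,P\cup P')\le\sigma(z,P)+\sigma(z,P')$.*
2. *$\sigma(z',P)\le\sigma(z,P)+(|P|+k)\,\rho(z,z')$.*
3. *If $|P|\le3k$, then $L(P)\le3\sigma(z,P)$.*

**Proof.** The first claim follows from the monotonicity of $a(z,\cdot)$ and the first inequality of Lemma 3.3. The second follows from the triangle inequalities for $\rho$ and $a$. For the third, sum $a(i,\overline P)\le\rho(i,z)+a(z,\overline P)$ over $i\in P$. □

## 4 Approximating optimal k-anonymity

We first select a set of centers. We then show that a partition into stars around these centers can be turned into a clustering, at an explicit price for each center that has too few records. The two phases of the algorithm construct a partition for which the total is small.

### 4.1 The centers

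Let $V$ be a set of records with radii $u(v)\ge0$. To *filter* $V$ by $u$, scan it in nondecreasing order of $u$, and keep $v$ unless a previously kept record is within distance $2u(v)$ of it.

**Lemma 4.1** *After filtering, every $v\in V$ is within distance $2u(v)$ of a kept record. If $c$ is kept and $\rho(x,c)\le u(c)$, then $c$ is the unique kept record nearest to $x$.*

**Proof.** The first claim is immediate. By the order of the scan, distinct kept records satisfy $\rho(c,c')>2\max\{u(c),u(c')\}$. Hence $\rho(x,c')>u(c)\ge\rho(x,c)$. □

Let $h=\lceil3k/4\rceil$, and let $b(i)$ be the least radius within which $i$ has at least $h$ records, counting itself. Filter $D$ by $b$, and call the set $\Gamma$ of kept records the *centers*. Distinct centers are at positive distance from each other.

For $c\in\Gamma$, fix a set $B_c$ of exactly $h$ records within distance $b(c)$ of $c$. By Lemma 4.1 these sets are disjoint, and

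$$\rho(c,c')\le\rho(c,i)+\rho(i,c')\le2\rho(i,c')\qquad\text{for all } i\in B_c,\ c'\in\Gamma. \tag{1}$$

Let $d_i$ be the distance from $i$ to a nearest center. Let $\delta(c)$ be the distance from the center $c$ to a nearest other center, with $\delta(c)=0$ if $|\Gamma|=1$.

**Lemma 4.2** *Every optimal cluster $S\in\mathcal S$ has a center $z_S\in\Gamma$ such that*

$$k\cdot a(z_S,\overline S)\le11L(S),\qquad\sum_{i\in S}\rho(i,z_S)\le12L(S).$$

**Proof.** Let $\lambda=L(S)/|S|$, and choose $i\in S$ with $\rho(i,\overline S)\le\lambda$. At least $3|S|/4$ records of $S$, and hence at least $h$, are within distance $4\lambda$ of $\overline S$. Therefore $b(i)\le5\lambda$, and some center $z_S$ is within distance $10\lambda$ of $i$. So $\rho(z_S,\overline S)\le11\lambda$, which implies both inequalities. □

Write $z^*(i)=z_S$ for $i\in S\in\mathcal S$. Then

$$\sum_id_i\le\sum_i\rho(i,z^*(i))\le12\,OPT. \tag{2}$$

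### 4.2 Drafts and clusterings

**Definition 4.3** *A draft $\mathcal D$ is a collection of stars of size at most $k$, with centers in $\Gamma$, whose sets partition $D$. Several stars may share a center.*

We write $\sigma(\mathcal D)$ for the total cost of the stars, and $z(i)$ for the center of the star that contains $i$. The *length* of the draft is $\ell(\mathcal D)=\sum_i\rho(i,z(i))$, which is at most $\sigma(\mathcal D)$. The *load* of a center is $n_c=|\{i:z(i)=c\}|$.

**Lemma 4.4** *Given a draft $\mathcal D$ and an integer $1\le k'\le k$, one can find in fully polynomial time a $k'$-anonymization of loss*

$$O\Big(\sigma(\mathcal D)+\sum_{c:\,n_c<k'}k\,\delta(c)\Big).$$

**Proof.** Let $X=\{c:n_c<k'\}$. At each center of $X$, unite all its stars, if any, into one. By Lemma 3.5 this does not increase the cost. For $c\in\Gamma$, let $u(c)$ be the least radius such that the centers within that distance of $c$ have total load at least $k'$. It vanishes outside $X$. We claim that

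$$\sum_{c\in X}k\,u(c)\le2\sum_{c\in X}k\,\delta(c)+12\,\ell(\mathcal D). \tag{3}$$

If $|\Gamma|=1$ then $X$ is empty, so assume that $|\Gamma|\ge2$. Let every center point to a nearest other center. For each $c'$, list the centers that point to $c'$ in nondecreasing order of $\delta$. The *partner* $p(c)$ of the first center on the list is $c'$, and the partner of any later one is its predecessor on the list. Then $p(c)\ne c$, we have $\rho(c,p(c))\le2\delta(c)$, and each center is the partner of at most two centers.

Put $M_c=\sum_{i\in B_c}\rho(i,z(i))$. The set $B_c\cup B_{p(c)}$ has at least $3k/2$ records. At most $k/2$ of them satisfy $\rho(i,z(i))>2(M_c+M_{p(c)})/k$. Each of the others, of which there are at least $k$, satisfies by (1)

$$\rho(c,z(i))\le2\delta(c)+2\rho(i,z(i))\le2\delta(c)+4(M_c+M_{p(c)})/k.$$

The right hand side therefore bounds $u(c)$. Summing over $X$ proves (3), since $\sum_cM_c\le\ell(\mathcal D)$.

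Now filter $\Gamma$ by $u$, and move each star to a kept center nearest to its present center. By Lemma 4.1, every kept center receives a load of at least $k'$. Stars centered outside $X$ do not move. The star at $c\in X$ moves a distance of at most $2u(c)$, so its cost grows by at most $4k\,u(c)$. By (3), the total cost is now at most

$$49\,\sigma(\mathcal D)+8\sum_{c\in X}k\,\delta(c).$$

Finally, at each kept center, unite its stars one at a time, closing a cluster as soon as it has at least $k'$ records. Add any remainder to the last closed cluster. The clusters have sizes in $[k',3k]$, so by Lemma 3.5 their total loss is at most three times the total cost of the stars. □

We next compare a draft with the optimal partition. Call a center $c$ *used* if $c=z_S$ for some $S\in\mathcal S$, and in that case fix one such cluster $S_c$. Define

$$e_c=\begin{cases}|\{i\in S_c:z(i)\ne c\}|&\text{if $c$ is used,}\\ k&\text{otherwise.}\end{cases}$$

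These numbers appear only in the analysis.

**Lemma 4.5** *For every draft, $n_c\ge k-e_c$ for all centers $c$, and*

$$\sum_{c\in\Gamma}e_c\,\delta(c)\le\ell(\mathcal D)+44\,OPT.$$

**Proof.** The first claim holds because $|S_c|\ge k$ for used centers, and it is trivial for the others.

If $c$ is used, each record counted by $e_c$ satisfies $\delta(c)\le\rho(i,z(i))+\rho(i,z^*(i))$. The clusters $S_c$ are disjoint, so by (2) the used centers contribute at most $\ell(\mathcal D)+12\,OPT$.

If $c$ is unused, (1) gives $\delta(c)\le2\rho(i,z^*(i))$ for every $i\in B_c$. Hence $k\,\delta(c)\le\frac83\sum_{i\in B_c}\rho(i,z^*(i))$. The sets $B_c$ are disjoint, so the unused centers contribute at most $32\,OPT$. □

### 4.3 A greedy procedure

Both phases use the following procedure. We are given a finite set of candidates with nonnegative prices $\pi$, and we write $\pi(Z)$ for the total price of a set $Z$ of candidates. We are also given a nonnegative, nonincreasing function $T$ on sets of candidates, such that

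$$T(Z)-T(Z^*)\le\sum_{x\in Z^*}\big(T(Z)-T(Z\cup\{x\})\big)\qquad\text{for all }Z,Z^*. \tag{4}$$

**Algorithm Greedy**

1. Set $Z=\emptyset$.
2. While some candidate $x$ has a positive gain $T(Z)-T(Z\cup\{x\})$, add to $Z$ such a candidate with the least ratio of price to gain.
3. Among all the sets $Z$ encountered, output one that minimizes $\pi(Z)+T(Z)$.

**Lemma 4.6** *For every set $Z^*$ of candidates and every positive $F\ge\pi(Z^*)$, the output of Greedy satisfies*

$$\pi(Z)+T(Z)\le T(Z^*)+F+F\ln\Big(1+\frac{T(\emptyset)}F\Big).$$

The proof, which follows [CG05], is in the appendix. It is important that the logarithm does not multiply $T(Z^*)$.

### 4.4 The approximation algorithm

The algorithm has an integer parameter $1\le s\le k$ that controls its running time.

**Phase 1: Producing a short draft.**

1. The candidates are the stars $(z,Q)$ with $z\in\Gamma$ and $|Q|\le s$. Set $\gamma=s/(k\ln k)$, and give the candidate $(z,Q)$ the price $\gamma k\cdot a(z,\overline Q)$.
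2. Run Greedy with
$$T_1(Z)=\sum_{i=1}^n\min\Big(\{(k+1)d_i\}\cup\{\rho(i,z):(z,Q)\in Z,\ i\in Q\}\Big).$$
3. Assign each record to a term that attains its minimum. A record assigned to the term $(k+1)d_i$ forms a star of size one at a nearest center. The records assigned to a candidate $(z,Q)$ form a star with center $z$.

**Lemma 4.7** *Phase 1 runs in time $n^s$ times a polynomial in the input size. Its draft satisfies*

$$\ell(\mathcal D)=O(OPT),\qquad\sigma(\mathcal D)=O\Big(\frac{k\ln k}s\Big)\cdot OPT.$$

**Proof.** Each summand of $T_1$ satisfies (4), since a minimum is attained by a single term. There are at most $n^{s+1}$ candidates. Each summand takes at most $n+1$ values, so there are at most $n^2$ iterations.

Split every $S\in\mathcal S$ into at most $3k/s$ sets of size at most $s$, and give them the center $z_S$. Let $Z^*$ be the resulting set of candidates. By Lemma 4.2 and (2),

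$$\pi(Z^*)\le F:=\frac{33\,OPT}{\ln k},\qquad T_1(Z^*)\le12\,OPT,\qquad T_1(\emptyset)\le12(k+1)\,OPT.$$

Lemma 4.6 therefore gives $\pi(Z)+T_1(Z)=O(OPT)$.

A star of size one at a center nearest to $i$ costs at most $(k+1)d_i$. Hence $\ell(\mathcal D)\le T_1(Z)$ and $\sigma(\mathcal D)\le T_1(Z)+\pi(Z)/\gamma$. □

By Lemmas 4.5 and 4.7, there is a positive number $E=O(OPT)$ such that the draft of Phase 1 satisfies

$$\sum_ce_c\,\delta(c)\le E. \tag{5}$$

**Phase 2: Filling some centers and giving up on the others.** Let $Z\subseteq\Gamma$ be a set of centers that we give up. Every other center receives $k$ *slots*. A *filling* places distinct records in some of the slots, at most one in each. A slot of the center $c$ costs

- $0$, if it holds a record $i$ with $z(i)=c$;
- $\sigma(c,\{i\})$, if it holds a record $i$ with $z(i)\ne c$;
- $k\,\delta(c)$, if it is empty.

Let $T_2(Z)$ be the least cost of a filling. Computing it is an assignment problem, so it takes fully polynomial time. A center may yield one of its own records and take another in its place, so the chains of recruitment described in the introduction are handled within $T_2$.

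1. Run Greedy on the candidates $\Gamma$, with the prices $\pi(c)=k\,\delta(c)$ and the function $T_2$. Let $Z$ be the output.
2. Find a cheapest filling for $Z$.
3. Whenever a record $i$ occupies a slot of a center $c\ne z(i)$, remove it from its star and create the star $(c,\{i\})$. Call the resulting draft $\mathcal D'$.

**Lemma 4.8** *The function $T_2$ is nonincreasing and satisfies (4).*

This is a form of Shapley's substitution property of the assignment problem [Sha62]. A proof is given in the appendix.

**Theorem 4.9** *Assume that all collections of subsets are admissible, and let $1\le s\le k$. In time $n^s$ times a polynomial in the input size, one can compute each of the following.*

1. *A $k$-anonymization with*
$$\Pi_{ne}(D,g(D))=O\Big(\frac{k\ln k}s+\sqrt{k\ln k}\Big)\cdot OPT.$$
2. *For any $0<\varepsilon<1$, a $\lceil(1-\varepsilon)k\rceil$-anonymization with*
$$\Pi_{ne}(D,g(D))=O\Big(\frac{k\ln k}s+\frac1\varepsilon\Big)\cdot OPT.$$

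**Proof.** For the first claim, run both phases and apply Lemma 4.4 to $\mathcal D'$ with $k'=k$. A center whose $k$ slots are all occupied has load at least $k$ in $\mathcal D'$. Every other center either belongs to $Z$ or has an empty slot. Hence, writing $n'_c$ for the loads in $\mathcal D'$,

$$\sigma(\mathcal D')+\sum_{c:\,n'_c<k}k\,\delta(c)\le\sigma(\mathcal D)+\pi(Z)+T_2(Z).$$

In view of Lemma 4.7, it remains to bound $\pi(Z)+T_2(Z)$.

Let $t=\sqrt{k\ln k}$ and $Z^*=\{c:e_c>t\}$. By (5),

$$\pi(Z^*)\le F:=kE/t.$$

Since $t<k$, every center $c\notin Z^*$ is used. Fill its slots with $k$ records of $S_c$. This is a filling, because the clusters $S_c$ are disjoint. At most $t$ of these records have $z(i)\ne c$, and each of those costs at most $\rho(i,c)+k\cdot a(c,\overline{S_c})$. By Lemma 4.2,

$$T_2(Z^*)\le(12+11t)\,OPT.$$

If no center is given up, we may let each center use only its own records. This leaves at most $e_c$ empty slots at $c$, so $T_2(\emptyset)\le kE=tF$. Lemma 4.6 now yields

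$$\pi(Z)+T_2(Z)\le(12+11t)\,OPT+\frac{kE}t\big(1+\ln(1+t)\big)=O\big(\sqrt{k\ln k}\big)\cdot OPT.$$

For the second claim, skip Phase 2 and apply Lemma 4.4 to $\mathcal D$ with $k'=\lceil(1-\varepsilon)k\rceil$. If $n_c<k'$ then $n_c<(1-\varepsilon)k$, so $e_c>\varepsilon k$ by Lemma 4.5. By (5), the sum of $k\,\delta(c)$ over these centers is at most $E/\varepsilon$. □

The choices $s=\lceil\sqrt{k\ln k}\rceil$ and $s=k$ give the first two rows of the table in Section 1.2.

The second claim can also be used without weakening the anonymity of the output. When run with the parameter $k_+=\lceil k/(1-\varepsilon)\rceil\le n$, it returns a true $k$-anonymization, whose loss is then compared with that of the best $k_+$-anonymization.

### 4.5 Fully polynomial algorithms

**Theorem 4.10** *For admissible collections, there is a fully polynomial $O(k)$-approximation for $k$-anonymization under $\Pi_{ne}$.*

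**Proof.** Let each record form a star of size one at a nearest center. By (2), this draft has length at most $12\,OPT$ and cost at most $12(k+1)\,OPT$. A center with $n_c<k$ has $e_c\ge1$. By Lemma 4.5, the sum of $k\,\delta(c)$ over such centers is at most $56k\cdot OPT$. Apply Lemma 4.4 with $k'=k$. □

**Theorem 4.11** *If each attribute is generalized by a hierarchical tree or by intervals, then both guarantees of Theorem 4.9, with $s=k$, can be achieved in time $n^{2r}$ times a polynomial in the input size.*

**Proof.** Only the search for the best candidate in Phase 1 needs to be accelerated. Each entry of a closure is determined by two records: the two extreme ones for intervals, and two whose lowest common ancestor is that entry for trees. So we can list at most $n^{2r}$ generalized records that include all closures.

For each listed $C$ and each center $z$, consider the records $i\sqsubseteq C$. Let $Q'$ consist of the $k$ of them whose summands in $T_1$ would decrease most on connection to $z$, or of all of them if there are fewer than $k$. If $(z,Q)$ is a best candidate and $C=\overline Q$, then $(z,Q')$ has no smaller gain and no larger price. So a best candidate is among those examined. □

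## 5 The a-posteriori measure

Section 4.2.1 of [GT09] considers a reader who knows the multiset $D$ and regards all of its orderings that agree with $g(D)$ as equally likely. The examples there add up the entropies of the separate entries. We use the joint entropy of the table, which also accounts for the dependence between entries.

**Definition 5.1** *Let $N$ be the number of distinct rearrangements $(R'_1,\dots,R'_n)$ of $D$ with $R'_i\sqsubseteq\overline R_i$ for all $i$. The a-posteriori measure is $\Pi_{ap}(D,g(D))=\log N$.*

We always have $\Pi_{ap}\le\Pi_{ne}$. Indeed, draw every entry independently from the distribution of its column, conditioned on its generalized value. Each of the $N$ rearrangements then has probability exactly $2^{-\Pi_{ne}}$.

Computing $N$ amounts to counting perfect matchings, a quantity that has also been used to measure anonymity [ESY07]. It can be approximated in randomized polynomial time [JSV04], while exact counting is #P-complete already for monotone graphs, which arise from a single attribute with intervals [LM26]. Our concern is minimization. The algorithm below splits sets of records as Mondrian does [LDR06], but it removes one cluster at a time and lets the closures overlap.

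**Theorem 5.2** *Let $\Delta\ge2$. Assume that each attribute is generalized by intervals, without restriction, or by a tree in which every node has at most $\Delta$ children. Then a fully polynomial algorithm finds a $k$-anonymization whose a-posteriori measure exceeds the minimum by at most $n\log(e(\Delta+1))$.*

**Proof.** Let $f_i$ be the multiplicity of $R_i$ in $D$, and put $\Lambda=\sum_i\log\max\{1,k/f_i\}$. For positive integers $q_1,\dots,q_m$ with sum $q$,

$$e^{-q}\prod_\nu(q/q_\nu)^{q_\nu}\le\frac{q!}{\prod_\nu q_\nu!}\le\prod_\nu(q/q_\nu)^{q_\nu}. \tag{6}$$

The lower bound follows from $q!\ge(q/e)^q$ and $q_\nu!\le q_\nu^{q_\nu}$, and the upper bound from the multinomial theorem.

In any $k$-anonymization, the records of each cluster may be rearranged freely. If a cluster of size $q\ge k$ holds $q_\nu$ copies of $R_i$, then $q/q_\nu\ge\max\{1,k/f_i\}$. By (6), every $k$-anonymization has $\Pi_{ap}\ge\Lambda-n\log e$.

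Now let $U$ consist of the records with $f_i<k$, and proceed as follows.

1. If $0<|U|<k$, choose a record of multiplicity $f\ge k$. Add $k$ of its copies to $U$ if $f\ge2k$, and all of its copies otherwise.
2. Release all records outside $U$ unchanged.
3. While $|U|>(\Delta+1)k$:
   - Set $Q=U$.
   - While $|Q|>\Delta k$, partition a non-singleton entry $\overline Q(j)$ into at most $\Delta$ smaller permitted sets, and keep in $Q$ only the records in the most populated part.
   - Release $Q$ as a cluster with closure $\overline Q$, and remove it from $U$.
4. Release $U$, if it is nonempty, as the last cluster.

If Step 1 adds records, then $k\le|U|<3k$ and Step 3 is skipped. In the inner loop of Step 3, the set $Q$ contains distinct records, so a non-singleton entry exists. Each iteration makes $Q$ smaller, by the minimality of the closure, and leaves more than $k$ records in it. Thus the algorithm is fully polynomial, and the clusters of Steps 3 and 4 have sizes in $[k,(\Delta+1)k]$.

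Throughout Step 3, $Q$ consists of *all* the records of $U$ that lie below $\overline Q$. Consider a rearrangement that agrees with the release. The unchanged rows use up the records outside the initial $U$. The rows of the first cluster must then receive exactly the records of that cluster, and by induction the same holds for each later cluster. So $N$ is the product of the multinomial coefficients of the clusters.

All copies of a record with $f_i<k$ lie in one cluster, so for them $q/q_\nu\le(\Delta+1)k/f_i$. For the copies added in Step 1, $q/q_\nu\le2$. By (6), $\Pi_{ap}\le\Lambda+n\log(\Delta+1)$. □

When the records are distinct we have $\Lambda=n\log k$, so for fixed $\Delta$ the approximation ratio tends to $1$ as $k$ grows. Some restriction on the degree is necessary, as the next theorem shows. Its proof is in the appendix.

**Theorem 5.3** *There is a constant $\beta>0$ such that, for $k=3$ and suppression over unbounded alphabets, it is NP-hard to approximate the minimum of $\Pi_{ap}$ within a factor $\beta\log n$.*

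## 6 Conclusions

We showed that, for admissible collections of subsets, $k$-anonymization under the non-uniform entropy measure can be approximated within $O(\sqrt{k\ln k})$, in time polynomial for every fixed $k$. The factor $\sqrt k$ in our analysis comes from insisting on the last few records of each cluster: allowing a shortfall of $k/\ln k$ records brings the ratio down to $O(\ln k)$. We also showed that the joint a-posteriori entropy can be minimized to within a constant number of bits per record for intervals, unrestricted generalization and trees of bounded degree.

We have not determined the best ratio for exact $k$-anonymity under the non-uniform entropy measure, and we do not claim that the exponent $1/2$ is optimal. Phase 2 pays separately for each imported record, even when one widening of the closure would admit many of them, and this is the natural place to look for an improvement. Our fully polynomial ratio for an unbounded number of attributes is still $O(k)$, so the other open problem of [GT09] is not settled here.

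## 7 Appendix

### 7.1 Proof of Lemma 4.6

Let $Z_0=\emptyset,Z_1,\dots$ be the sets encountered, and put $y_j=T(Z_j)-T(Z^*)$. If $y_0\le F$ then $Z_0$ already satisfies the bound, so assume that $y_0>F$.

Suppose that $y_j>F$. By (4), the gains of the candidates in $Z^*$ add up to at least $y_j$, while their prices add up to at most $F$. So the procedure makes another step, and the ratio of price to gain in that step is at most $F/y_j$. The function $\psi(y)=F/\max\{y,F\}$ is nonincreasing, so the price of the step is at most

$$\frac F{y_j}(y_j-y_{j+1})\le\int_{y_{j+1}}^{y_j}\psi(y)\,dy.$$

Let $m$ be the first index with $y_m\le F$. Summing over the first $m$ steps gives

$$\pi(Z_m)\le\int_{y_m}^{y_0}\psi(y)\,dy=F-y_m+F\ln(y_0/F).$$

Add $T(Z_m)=T(Z^*)+y_m$ and use $y_0\le T(\emptyset)$. The output is at least as good as $Z_m$. □

### 7.2 Proof of Lemma 4.8

Deleting slots cannot increase the cost, so $T_2$ is nonincreasing. Give each slot of a center $c$ a private dummy record of cost $k\,\delta(c)$. A filling is then a matching that covers all the slots.

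Let $M$ and $M'$ be cheapest such matchings for $Z$ and for $Z\cup Z^*$. Call a slot *special* if its center is in $Z^*\setminus Z$. The symmetric difference of $M$ and $M'$ consists of alternating paths and cycles. Special slots have degree one in it, and all other slots have degree zero or two. A path that starts at a special slot enters each later slot along an edge of $M'$, so it meets no other special slot.

Define the *saving* of a component as the cost of its edges in $M$ minus the cost of its edges in $M'$. The savings add up to $T_2(Z)-T_2(Z\cup Z^*)$.

Switching $M$ along a component with no special slot gives another filling for $Z$, so the saving of such a component is not positive. Switching $M$ along all the paths that start at the slots of one center $c\in Z^*\setminus Z$ gives a filling for $Z\cup\{c\}$. The savings of these paths therefore add up to at most $T_2(Z)-T_2(Z\cup\{c\})$. Summing over $c$ and using $T_2(Z\cup Z^*)\le T_2(Z^*)$ proves (4). □

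### 7.3 Proof of Theorem 5.3

Petrank [Pet94] proved that there is a constant $\eta>0$ for which the following is NP-hard. Given an instance of three-dimensional matching on $n$ elements, distinguish the case that it has a perfect matching from the case that every matching misses at least $\eta n$ elements.

We use a table like the one in [MW04]. It has a record for each element $i\in\{1,\dots,n\}$ and an attribute for each triple. The entry is $0$ if $i$ belongs to the triple, and $i$ otherwise. One more attribute holds $i$, so the records are distinct.

If there is a perfect matching, use its triples as clusters. Each closure is consistent only with its own three records, so $\Pi_{ap}=(n/3)\log6$.

Conversely, a cluster of at least three records that retains any entry must be one of the triples, and such clusters form a matching. In the second case, therefore, at least $\eta n$ rows are totally suppressed. Their records can be rearranged freely, so $\Pi_{ap}\ge\log(\lceil\eta n\rceil!)=\Omega(n\log n)$. For small enough $\beta$ and large $n$, a $\beta\log n$-approximation thus has fewer than $\eta n$ totally suppressed rows exactly in the first case. □
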